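\documentclass[12pt,a4paper]{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title{A Telescoping Proof of the Inversion Formula for Orlicz Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M$ be an Orlicz function with $M'(0)=0$ and $q=\int y\,dM'(y)<\infty$. Christensen, Prochno and Riemer found a distribution whose independent copies $X_i$ make $\Ex\max_i|x_iX_i|$ equivalent to the Orlicz norm $\norm{x}_M$. We prove their theorem from scratch in a few lines, by summing the increments of the running maximum. The constants obtained, $\min\{1,1/q\}$ and $1+1/q$, are optimal. In particular, the absolute constants in the original statement require a normalization such as $q=1$.
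\end{abstract}

\section{Introduction}

The expected maximum of weighted independent random variables is rarely computable, but its order of magnitude has a simple description. Gordon, Litvak, Sch\"utt and Werner \cite{GLSW1,GLSW2} showed that, for independent identically distributed (iid) integrable random variables $X_1,\ldots,X_n$, the quantity
\[
  \Ex\max_{1\le i\le n}|x_iX_i|
\]
agrees up to absolute constants with the Orlicz norm of $x\in\R^n$ defined by the function $s\mapsto\Ex(s|X_1|-1)^+$. Their argument discretizes the distribution, passes to the dual Orlicz function, and rests on combinatorial inequalities of Kwapie\'n and Sch\"utt \cite{KS}. Other proofs, in greater generality, are due to Montgomery-Smith \cite{MS}, who uses tail comparisons and decreasing rearrangements, and to Lechner, Passenbrunner and Prochno \cite{LPP}, who use the Paley--Zygmund inequality and duality.

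The converse problem, in which the Orlicz function is given and the distribution is sought, was solved by Christensen, Prochno and Riemer \cite[Theorem 1.1]{CPR}. Their proof, like the later one in \cite[Proposition 4.1]{ACPP}, is a reduction to the theorem of Gordon, Litvak, Sch\"utt and Werner, which supplies both estimates.

The purpose of this note is to give a proof that needs nothing beyond Fubini's theorem and the product rule for expectations of independent random variables. It yields the inversion formula in the following sharp form.

\begin{thm}\label{thm:main}
Let $M$ be an Orlicz function whose right derivative satisfies $M'(0)=0$, and put
\begin{equation}\label{eq:Q}
  Q=\int y\,\delta_{1/y}\,dM'(y),\qquad q=Q([0,\infty))=\int y\,dM'(y).
\end{equation}
Suppose that $q<\infty$, and let $X_1,\ldots,X_n$ be iid with law $Q/q$. Then, for every $x\in\R^n$,
\begin{equation}\label{eq:main}
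  \min\Big\{1,\frac1q\Big\}\norm{x}_M\le\Ex\max_{1\le i\le n}|x_iX_i|\le\Big(1+\frac1q\Big)\norm{x}_M .
\end{equation}
In particular, the constants are $1$ and $2$ when $q=1$, and for every $q<\infty$,
\begin{equation}\label{eq:normalized}
  \norm{x}_{M/q}\le\Ex\max_{1\le i\le n}|x_iX_i|\le2\norm{x}_{M/q}.
\end{equation}
\end{thm}

In \cite{CPR} the equivalence with $\norm{x}_M$ is stated with absolute constants for all finite $q$. Read literally, this is false: multiplying $M$ by a constant leaves $Q/q$ unchanged, but can change the norm by an arbitrarily large factor. The argument of \cite{CPR} gives absolute constants for $M/q$, as in \eqref{eq:normalized}, and the normalization $q=1$ is made explicit in \cite{ACPP}. Remark \ref{rem:sharp} shows that both constants in \eqref{eq:main} are optimal for each $q$. If $Q$ is truncated instead of rescaled, the constants $1$ and $2$ hold for every Orlicz function with $M'(0)=0$, even when $q=\infty$ (Corollary \ref{cor:tail}).

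The closest earlier argument that we know comes from optimal stopping. Let $Y_1,\ldots,Y_n$ be independent, non-negative and integrable, and let $b$ solve $b=\sum_i\Ex(Y_i-b)^+$. The threshold proof of the prophet inequality, which goes back to Samuel-Cahn \cite{SC}, shows that stopping at the first $Y_i$ above $b$ earns at least $b$ on average, and hence that $b\le\Ex\max_iY_i\le2b$. The inequalities of Lemma \ref{lem:max} below are therefore known in substance, although we have not seen them used in this way for Orlicz norms. Our proof dispenses with the equation for $b$, the stopping rule and the probabilities of not having stopped. We take the expected maximum itself as the level, and the lower estimate becomes a telescoping sum.

\section{Preliminaries}

By an Orlicz function we mean a convex function $M:[0,\infty)\to[0,\infty)$ with $M(0)=0$ that is not identically zero. This includes the functions considered in \cite{CPR}, which are positive on $(0,\infty)$. The associated norm on $\R^n$ is
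\[
  \norm{x}_M=\inf\Big\{t>0:\ \sum_{i=1}^nM\Big(\frac{|x_i|}{t}\Big)\le1\Big\}.
\]
For $x\ne0$ the infimum is positive and attained, because $M$ is continuous and unbounded. When $M'(0)=0$, the Stieltjes measure $dM'$ lives on $(0,\infty)$ and gives mass $M'(r)$ to $(0,r]$. It is not the zero measure, so $q>0$. We write $a^+=\max\{a,0\}$.

Two short lemmas are needed. The first is the computation of \cite{CPR}, expressed through the positive part as in \cite[(6)]{GLSW2}.

\begin{lem}\label{lem:Q}
Let $M$ be an Orlicz function with $M'(0)=0$, and define $Q$ by \eqref{eq:Q}, with $q=\infty$ allowed. Then, for $a\ge0$ and $t>0$,
\[
  \int(au-t)^+\,dQ(u)=t\,M(a/t).
\]
\end{lem}

\begin{proof}
Put $s=a/t$. By the definition of $Q$ and Fubini's theorem,
\begin{equation}\label{eq:fubini}
  \int(su-1)^+\,dQ(u)=\int(s-y)^+\,dM'(y)=\int_0^sM'(r)\,dr=M(s).
\end{equation}
Now multiply by $t$.
\end{proof}

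The second lemma contains all the probability. Its right-hand inequality is the classical bound of Lai and Robbins \cite{LR}.

\begin{lem}\label{lem:max}
Let $Y_1,\ldots,Y_n$ be independent, non-negative and integrable, and let $m=\Ex\max_iY_i$. Then, for every $t\ge0$,
\[
  \sum_{i=1}^n\Ex(Y_i-m)^+\le m\le t+\sum_{i=1}^n\Ex(Y_i-t)^+ .
\]
\end{lem}

\begin{proof}
The right-hand inequality holds because $\max_iY_i\le t+\sum_i(Y_i-t)^+$. For the left-hand one, let $Z_0=0$ and $Z_i=\max\{Y_1,\ldots,Y_i\}$. Then
\[
  Z_i-Z_{i-1}=(Y_i-Z_{i-1})^+\ge(Y_i-Z_{i-1})\one_{\{Y_i>m\}}.
\]
Since $Z_{i-1}$ is independent of $Y_i$ and has mean at most $m$, taking expectations gives $\Ex Z_i-\Ex Z_{i-1}\ge\Ex(Y_i-m)^+$. Sum over $i$.
\end{proof}

\section{The Inversion Formula}

The theorem follows by substituting the first lemma into the second.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that $x\ne0$. Put $Y_i=|x_i|X_i$ and $m=\Ex\max_iY_i$. By Lemma \ref{lem:Q},
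\[
  \Ex(Y_i-t)^+=\frac tq\,M\Big(\frac{|x_i|}{t}\Big)\qquad(t>0).
\]
In particular the $Y_i$ are integrable, so $0<m<\infty$, and Lemma \ref{lem:max} reads
\[
  \sum_{i=1}^nM\Big(\frac{|x_i|}{m}\Big)\le q
  \qquad\text{and}\qquad
  m\le t+\frac tq\sum_{i=1}^nM\Big(\frac{|x_i|}{t}\Big).
\]
The first inequality gives $\norm{x}_M\le\max\{1,q\}\,m$, because $M(s/\lambda)\le M(s)/\lambda$ for $\lambda\ge1$ by convexity. The second, with $t=\norm{x}_M$, gives $m\le(1+1/q)\norm{x}_M$. This is \eqref{eq:main}, and applying it to $M/q$ gives \eqref{eq:normalized}.
\end{proof}

The proof is now complete. The rest of the note concerns sharpness and applications.

\begin{rem}\label{rem:sharp}
For each $q\in(0,\infty)$, neither constant in \eqref{eq:main} can be improved uniformly in $M$ and $n$, even if $M$ is required to be positive on $(0,\infty)$.
\end{rem}

\begin{proof}
Let $X>0$ be integrable and unbounded, and set
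\[
  M(s)=q\,\Ex(sX-1)^+=\int(s-y)^+\,d\nu(y),\qquad \nu(A)=q\,\Ex\big[X\one_{\{1/X\in A\}}\big].
\]
Then $M$ is positive on $(0,\infty)$, $M'(0)=0$ and $dM'=\nu$. Thus $Q$ is $q$ times the law of $X$. Denote by $R$ the ratio $\Ex\max_i|x_iX_i|/\norm{x}_M$ at $x=(1,\ldots,1)$. Let $\xi$ be a standard exponential and $g$ a standard Gaussian random variable.

For $n=1$ and $X=1+\xi/q$ we have $M(1)=1$ and $\norm{x}_M=1$. Hence $R=1+1/q$.

For $n=1$ and $X=\exp(\sigma g-\sigma^2/2)$ we have $\Ex X=1$, while $X\to0$ almost surely as $\sigma\to\infty$. Hence $M(s)=q(s-\Ex\min\{sX,1\})\to qs$, so that $\norm{x}_M\to q$ and $R\to1/q$.

For $X=\xi$ we have $M(s)=qse^{-1/s}$, so $t=\norm{x}_M$ solves $te^t=nq$. Thus $t/\log n\to1$ as $n\to\infty$. Since $\Ex\max_iX_i=1+\frac12+\cdots+\frac1n$, we get $R\to1$.
\end{proof}

The tail of $Q$ was computed in \cite[Corollary 3.2]{CPR} and \cite[(6)]{ACPP}. Capping it at $1$ removes every condition on $q$. For $M(s)=s^p$ this amounts to the linear extension of $M$ used in \cite[Section 4]{ACPP}.

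\begin{cor}\label{cor:tail}
Let $M$ be any Orlicz function with $M'(0)=0$. There is a non-negative random variable $X$ with
\[
  \Prob(X\ge u)=\min\Big\{1,\ \frac1uM'\Big(\frac1u\Big)-M\Big(\frac1u\Big)\Big\}\qquad(u>0),
\]
and independent copies $X_1,\ldots,X_n$ of $X$ satisfy, for every $x\in\R^n$,
\[
  \norm{x}_M\le\Ex\max_{1\le i\le n}|x_iX_i|\le2\norm{x}_M .
\]
\end{cor}

\begin{proof}
Let $G(u)=Q([u,\infty))$. By \eqref{eq:fubini},
\[
  G(1/s)=\int_{(0,s]}y\,dM'(y)=sM'(s)-M(s).
\]
So $G$ is finite, non-increasing and left-continuous, and it tends to $0$ at infinity. Hence $X$ exists, and it is not almost surely zero because $Q\ne0$. For $a,t>0$, Lemma \ref{lem:Q} gives
\[
  \Ex(aX-t)^+=a\int_{t/a}^\infty\min\{1,G(u)\}\,du\le a\int_{t/a}^\infty G(u)\,du=t\,M(a/t).
\]
In particular $X$ is integrable. Equality holds when $t\ge a\,\Ex X$, since Markov's inequality gives $\Prob(X\ge u)<1$ for $u>\Ex X$.

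Now let $x\ne0$ and $m=\Ex\max_i|x_iX_i|$. As $m\ge|x_i|\,\Ex X$ for each $i$, the left-hand inequality of Lemma \ref{lem:max} becomes $\sum_iM(|x_i|/m)\le1$, that is, $\norm{x}_M\le m$. The right-hand inequality with $t=\norm{x}_M$ gives $m\le2\norm{x}_M$.
\end{proof}

We finish with the two examples treated in \cite{CPR}, now with explicit constants. The equivalence in the first is due to Prochno and Riemer \cite{PR}, and that in the second to Gordon, Litvak, Sch\"utt and Werner \cite{GLSW1,GLSW2}.

\begin{exa}
Let $1<p<\infty$, and let $\xi_1,\ldots,\xi_n$ be iid with $\Prob(\xi_i\ge u)=u^{-p}$ for $u\ge1$. Then, for every $x\in\R^n$,
\[
  \norm{x}_p\le(p-1)^{1/p}\,\Ex\max_{1\le i\le n}|x_i\xi_i|\le2\norm{x}_p .
\]
\end{exa}

\begin{proof}
For $M(s)=s^p$, the tail in Corollary \ref{cor:tail} is $\min\{1,(p-1)u^{-p}\}$. This is the tail of $(p-1)^{1/p}\xi_1$.
\end{proof}

\begin{exa}
Let $g_1,\ldots,g_n$ be independent standard Gaussian random variables, and let $M(s)=\sqrt{2/\pi}\int_0^se^{-1/(2r^2)}\,dr$. Then, for every $x\in\R^n$,
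\[
  \norm{x}_M\le\Ex\max_{1\le i\le n}|x_ig_i|\le2\norm{x}_M .
\]
\end{exa}

\begin{proof}
The substitution $u=1/y$ in \eqref{eq:Q} shows that $Q$ has density
\[
  u^{-3}M''(1/u)=\sqrt{2/\pi}\,e^{-u^2/2}\qquad(u>0).
\]
Thus $Q$ is the law of $|g_1|$, and Theorem \ref{thm:main} applies with $q=1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACPP} D.~Alonso-Guti\'errez, S.~Christensen, M.~Passenbrunner, J.~Prochno, \emph{On the distribution of random variables corresponding to Musielak-Orlicz norms}, arXiv:1305.1442 (2013).

\bibitem{CPR} S.~Christensen, J.~Prochno, S.~Riemer, \emph{An inversion formula for Orlicz norms and sequences of random variables}, arXiv:1204.1242 (2012).

\bibitem{GLSW1} Y.~Gordon, A.~Litvak, C.~Sch\"utt, E.~Werner, \emph{Orlicz norms of sequences of random variables}, Ann. Probab. 30 (2002), 1833--1853.

\bibitem{GLSW2} Y.~Gordon, A.~Litvak, C.~Sch\"utt, E.~Werner, \emph{Uniform estimates for order statistics and Orlicz functions}, Positivity 16 (2012), 1--28. Numbering as in arXiv:0809.2989.

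\bibitem{KS} S.~Kwapie\'n, C.~Sch\"utt, \emph{Some combinatorial and probabilistic inequalities and their application to Banach space theory}, Studia Math. 82 (1985), 91--106.

\bibitem{LR} T.~L.~Lai, H.~Robbins, \emph{Maximally dependent random variables}, Proc. Nat. Acad. Sci. U.S.A. 73 (1976), 286--288.

\bibitem{LPP} R.~Lechner, M.~Passenbrunner, J.~Prochno, \emph{Estimating averages of order statistics of bivariate functions}, arXiv:1507.06227 (2015).

\bibitem{MS} S.~Montgomery-Smith, \emph{Rearrangement invariant norms of symmetric sequence norms of independent sequences of random variables}, arXiv:math/0106114 (2001).

\bibitem{PR} J.~Prochno, S.~Riemer, \emph{On the maximum of random variables on product spaces}, Houston J. Math. 39 (2013).

\bibitem{SC} E.~Samuel-Cahn, \emph{Comparison of threshold stop rules and maximum for independent nonnegative random variables}, Ann. Probab. 12 (1984), 1213--1216.

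\end{thebibliography}

\end{document}
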